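\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\vt}{\vartheta}

\title{Kronecker neural networks: A sharp threshold for global convergence from almost every initialization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The activation of a Kronecker neural network (KNN) is a trainable combination of $K$ fixed functions. We prove that gradient flow on a two-layer KNN fits $m$ samples exactly, from almost every initialization, as soon as $K\ge m$. The width is arbitrary. There is no condition on the size of the labels, the output weights or the initial weights, and none on the smallest singular value of the feature matrix. For almost all labels the loss decays exponentially. We assume that the $K$ functions are analytic and generic, and that the weights of one generic input coordinate are not trained. In addition, either the functions are periodic and the other input coordinates are rational, or the weights are smoothly clipped at an arbitrarily large level. The threshold is exact: for $K<m$, training can fail with positive probability at every width. The main step is to show that the activation coefficients stay bounded along every trajectory, although the loss is not coercive. The argument also covers deep networks and explicit families of sinusoidal activations.
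\end{abstract}

\section{Introduction}

Adaptive activation functions let a network learn its nonlinearity together with its weights. Jagtap, Shin, Kawaguchi and Karniadakis \cite{JSKK} unified many such models as Kronecker neural networks, whose activation is
\[
z\mapsto\sum_{k=1}^K\alpha_k\phi_k(\omega_kz).
\]
Their global convergence theorem \cite[Theorem 3.4]{JSKK} concerns two-layer networks in which $\alpha$ and the hidden weights are trained on $m$ samples. Its message is that $K=\mathcal O(m)$ terms can take the place of a large width. Besides $K\ge m$, it assumes an inequality between $K$, the labels $y$ and the smallest singular value $\lambda_0$ of the initial feature matrix. This inequality is meant to keep the feature matrix close to its initial value. It forces $\|y\|<1/(2\sqrt m)$ for every $K$, and the stated rate is not compatible with a rescaling of the labels (Section~\ref{sec:source}). The number of terms that gradient flow really needs was therefore left open.

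Here we determine this number, without requiring the trajectory to stay near its starting point. Our results are the following.
\begin{itemize}
\item For the training schemes of Section~\ref{sec:schemes} and generic analytic $\phi_k$, the condition $K\ge m$ gives convergence to zero loss with probability one. This holds at every width and every output scale, and for every initial distribution with a density (Theorem~\ref{thm:main}).
\item The condition $K\ge m$ cannot be weakened, however wide the network is (Theorem~\ref{thm:sharp}).
\item Suppose that all hidden weights are trained, exactly as in \cite{JSKK}, and that the width is at most the input dimension. Then the flow can fail only through blow-up or rank collapse of the hidden weights (Theorem~\ref{thm:free}). Collapse can cause failure for arbitrarily large $K$ (Section~\ref{sec:collapse}).
\end{itemize}

Most convergence theorems for finite nonlinear networks are local. This includes the results for wide networks \cite{DZPS,OS}, lazy training with nearly $m$ parameters \cite{COB,MZ}, and recent bounds for Kolmogorov--Arnold networks \cite{WZLK}. Results outside the kernel regime assume linearly independent inputs \cite{Cha,CVB}, pass to infinite width and assume that the flow converges \cite{CB,PPP}, or use linear or quadratic structure \cite{BRTW,SJL,DL,GWZ}. Two recent papers allow almost every initialization. The exponent in \cite{Jak} depends on a finite time horizon, so that it does not determine the limiting loss, and \cite{Wan} proves convergence to a neighborhood of a stationary point. For trainable sinusoidal activations, \cite{SLB} proves instantaneous descent. There are two known obstacles to a global theorem. Arbitrarily wide networks can have suboptimal local minima \cite{DLS}, and trajectories can escape to infinity \cite{JL,KGDJ,DJK}. A regularizer can remove the second obstacle \cite{LSS}; we remove both without one.

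Our proof uses several earlier ideas. Generic perturbations were used in \cite{SC} to exclude bad minima, and kernel directions were used in \cite{SJL,DL} to find negative curvature. The avoidance of strict saddles is taken from \cite{Lee}. Lemma~\ref{lem:length} is the talweg argument of D'Acunto and Kurdyka \cite{DK}. Controlling a map at infinity through nearly radial vectors tangent to its fibers is familiar from singularity theory \cite{Tib}. What is new is the analysis of coinciding preactivations, which produces these vectors and the negative curvature from only $K\ge m$ terms.

Section 2 fixes the model, Section 3 states the results, Section 4 gives examples, and Section 5 is a summary. The theorems are proved in the appendices.

\section{Mathematical Setup and Kronecker Neural Networks}

Let $x_1,\dots,x_m\in\R^d$ be the inputs and $y\in\R^m$ the vector of labels. A two-layer KNN of width $N$ is the function
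\[
x\mapsto\sum_{i=1}^Nc_i\sum_{k=1}^K\alpha_k\phi_k\big(\omega_k(w_i^\top x+b_i)\big).
\]
As in \cite[Theorem 3.4]{JSKK}, $c$ and $\omega$ are not trained. The $c_i$ are arbitrary nonzero numbers. We absorb $\omega_k$ into $\phi_k$ and write $\sigma_\alpha=\sum_k\alpha_k\phi_k$.

Let $\vt\in\R^p$ collect the trained hidden parameters, and let $z_{ij}(\vt)$ be the preactivation of neuron $i$ on sample $j$. For two layers, $z_{ij}=w_i^\top x_j+b_i$. With $\Theta=(\alpha,\vt)$, the outputs, the residual and the loss are
\[
u_j(\Theta)=\sum_{i=1}^Nc_i\,\sigma_\alpha(z_{ij}(\vt)),\qquad r=u-y,\qquad L=\tfrac12\|r\|^2 .
\]
Thus $u=\Psi(\vt)^\top\alpha$, where $\Psi_{kj}=\sum_ic_i\phi_k(z_{ij})$ is the $K\times m$ feature matrix. We study
\begin{equation}\label{eq:flow}
\dot\Theta(t)=-\nabla L(\Theta(t))
\end{equation}
and write $L(t)=L(\Theta(t))$. Since $\dot L=-\|\dot\Theta\|^2$, we have $\|\Theta(t)-\Theta(0)\|\le\sqrt{tL(0)}$, so the solution exists for all $t\ge0$. Norms are Euclidean, $Du$ is the Jacobian of $u$, and $s_{\min}$ denotes the smallest singular value.

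For $T\ge0$ let $\T=\R/T\Z$. Functions on $\T$ are $T$-periodic if $T>0$, and $\T=\R$ if $T=0$. We say that a space $E$ of smooth functions on $\T$ has \emph{order} $n$ if it solves every Hermite interpolation problem with at most $n$ conditions. That is, for distinct $t_1,\dots,t_s\in\T$ and integers $k_l\ge 0$ with $\sum_l(k_l+1)\le n$, the values $f^{(k)}(t_l)$, $0\le k\le k_l$, can be prescribed freely with $f\in E$.

\subsection{Training schemes}\label{sec:schemes}

Split off the first coordinate by writing $x_j=(\chi_j,x_j')$ and $w_i=(\beta_i,w_i')$. To \emph{clip} a parameter means to write it as $\Lambda\sin(\vt_l/\Lambda)$ and to train $\vt_l$. The level $\Lambda>0$ may be as large as one wishes. We consider four schemes.
\begin{itemize}
\item[(S1)] \emph{Periodic activations.} Here $T>0$ and $x_j'\in\mathbb Q^{d-1}$. The $\beta_i$ keep their initial values and $\vt=(w_i',b_i)_{i\le N}$, so $p=Nd$.
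\item[(S2)] \emph{General activations.} Here $T\ge0$ and the inputs are real. The $\beta_i$ keep their initial values and the entries of $(w_i',b_i)$ are clipped, so $p=Nd$.
\item[(S3)] \emph{Independent inputs.} Here $T>0$, the inputs are affinely independent, and $\vt=(w_i,b_i)_{i\le N}$.
\item[(S4)] \emph{Any depth.} Here $T\ge0$, $\sigma_\alpha$ is the activation of the last hidden layer of a deep KNN, and the earlier layers have analytic activations. All parameters that enter $z_{ij}$ are trained and clipped, including those of the earlier activations. A fixed offset $\zeta_{ij}$, which may be arbitrarily small, is added to $z_{ij}$.
\end{itemize}
In every case the functions $z_{ij}$ are real analytic on $\R^p$. Scheme (S3) is the flow of \cite{JSKK}, and (S1) is that flow with one weight per neuron held fixed.

\section{Gradient Flow Analysis}

\begin{assumption}\label{ass:act}
The functions $\phi_1,\dots,\phi_K$ belong to a finite-dimensional space $E$ of real analytic functions on $\T$, and $E$ has order $Nm$.
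\end{assumption}

\begin{assumption}\label{ass:init}
The family $\phi=(\phi_k)\in E^K$, the initial point $\Theta(0)$, and the fixed parameters $\beta$ or $\zeta$ (if present) are random and have a joint Lebesgue density.
\end{assumption}

\begin{assumption}\label{ass:labels}
More than $2p/N$ labels are nonzero, or $(\sum_ic_i)(\sum_jy_j)\ne0$.
\end{assumption}

Only the ambient space $E$ must have order $Nm$; the network uses just $K$ of its elements. Any analytic family can be accommodated after an arbitrarily small random perturbation (Section~\ref{sec:act}). Gaussian hidden weights of any variance are allowed. For two layers, $2p/N\le2(d+1)$.

\begin{theorem}\label{thm:main}
Let $N\ge1$ and $K\ge m$, use one of the schemes (S1)--(S4), and let Assumptions~\ref{ass:act}--\ref{ass:labels} hold. In (S1) and (S2), suppose that $\chi\notin\mathcal H$, where $\mathcal H\subset\R^m$ is a finite union of hyperplanes that depends only on $N$ and the $x'_j$. Then, with probability one:
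\begin{itemize}
\item[(i)] $\Theta(t)$ converges to a point $\Theta_\infty$ with $L(\Theta_\infty)=0$.
\item[(ii)] If $y\notin\mathcal Y$, where $\mathcal Y$ is a finite union of proper subspaces of $\R^m$ that depends only on $c$, then $Du(\Theta_\infty)$ has rank $m$ and
\[
L(t)=\mathcal O(e^{-\lambda t})\qquad\text{for every }\lambda<2s_{\min}(Du(\Theta_\infty))^2 .
\]
\end{itemize}
The same conclusions hold, without Assumption~\ref{ass:labels}, if $\phi$ is not random but is any fixed family that spans $E$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}, where $\mathcal H$ and $\mathcal Y$ are defined.
\end{proof}

Thus the inequality involving $\lambda_0$ disappears, and only $K\ge m$ remains. With $N=1$ and $K=m$, scheme (S1) trains $m+d$ parameters, while by Sard's theorem no smooth model with fewer than $m$ parameters can fit an open set of labels. For $N=1$, the condition $y\notin\mathcal Y$ says that the labels are distinct. The condition $\chi\notin\mathcal H$ can be arranged for any data set, by perturbing one coordinate slightly or by appending a small random coordinate.

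The proof does not bound $s_{\min}(\Psi)$ from below, and $\Psi$ may lose rank during training. Near such a degeneracy, $\alpha$ could in principle diverge. We show that when $\alpha$ is large, the effect of scaling $\alpha$ on the outputs can be reproduced by a much shorter move in parameter space. The gradient is then almost orthogonal to $(\alpha,0)$, so doubling $\|\alpha\|$ would take a very long path. A general bound on the length of gradient trajectories forbids this. Hence every trajectory converges, and we then show that every critical point with positive loss is a strict saddle.

The rationality in (S1) can be replaced by genericity in the sense of Baire.

\begin{corollary}\label{cor:real}
Consider (S1) with real inputs. Let $K\ge m$, let Assumptions~\ref{ass:act}--\ref{ass:labels} hold, and fix $y\notin\mathcal Y$ and the density. Then (i) and (ii) hold with probability one for all $(x_1,\dots,x_m)$ in a dense $G_\delta$ subset of $\R^{md}$.
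\end{corollary}
\begin{proof}
See Appendix~\ref{app:real}.
\end{proof}

Next we show that no increase of the width can make up for a missing term.

\begin{theorem}\label{thm:sharp}
Let $N\ge1$, $1\le K<m$ and $y\neq0$. Use (S1) or (S2) with $\chi\notin\mathcal H$, and suppose that the vectors $(x_j',1)$ span $\R^d$. Let Assumptions~\ref{ass:act} and~\ref{ass:init} hold, with $E$ of order $3Nm$ and an everywhere positive density. Then $\inf_tL(t)>0$ with positive probability.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:sharp}.
\end{proof}

Finally, we consider the flow of \cite{JSKK} with any number of samples, and with no hidden weight fixed or clipped. Let $W=[w_1,\dots,w_N]\in\R^{d\times N}$.

\begin{theorem}\label{thm:free}
Let $N\le d$, $K\ge m$ and $\vt=(w_i,b_i)_{i\le N}$, and let Assumptions~\ref{ass:act}--\ref{ass:labels} hold. For almost all inputs, with probability one, either (i) and (ii) hold, or $\vt(t)$ is unbounded, or $\liminf_{t\to\infty}s_{\min}(W(t))=0$.
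\end{theorem}
\begin{proof}
See Appendix~\ref{app:free}.
\end{proof}

\section{Examples}

\subsection{Admissible activation functions}\label{sec:act}

Polynomials of degree less than $n$, in $z$ or in $\tanh z$, form a space of order $n$ on $\R$. Trigonometric polynomials of degree at most $q$ form a space of order $2q+1$ on $\R/2\pi\Z$. The last sentence of Theorem~\ref{thm:main} therefore applies to the explicit activation
\[
\sigma_\alpha(z)=\alpha_1+\sum_{l=1}^q\big(\alpha_{2l}\sin lz+\alpha_{2l+1}\cos lz\big),\qquad K=2q+1\ge Nm,
\]
for every label vector. These are the harmonics used in the Rowdy activations of \cite{JSKK}. For a single neuron one can take $K=m$ or $K=m+1$, whichever is odd.

To have $K=m$ at every width, start from any analytic functions $\phi_1^0,\dots,\phi_m^0$, such as $\tanh$ followed by sinusoids. Let $E$ be spanned by these functions and a space of order $Nm$, and draw $\phi$ from a density concentrated as close to $\phi^0$ as desired. If the $\phi_k^0$ have a common period, $E$ can be chosen periodic.

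\subsection{Failure by collapse}\label{sec:collapse}

The fixed weight in (S1) cannot simply be released. The following example is in the spirit of \cite{DLS}. Let $N=d=1$, train both $w$ and $b$, and take $m\ge5$ distinct inputs. Choose labels, all nonzero, with
\[
\sum_jy_j=\sum_jy_jx_j=0,\qquad\sum_jy_jx_j^2>0 .
\]
One choice is $x=(-2,-1,0,1,2)$ and $y=(2,-1,-2,-1,2)$. For $K\ge2$ and almost every $\phi$, there is $\alpha_0$ with $\sigma_{\alpha_0}(0)=0$ and $c_1\sigma_{\alpha_0}''(0)<0$. Near $(\alpha,w,b)=(\alpha_0,0,0)$,
\[
\langle u,y\rangle=\tfrac12c_1\sigma_\alpha''(b)\,w^2\sum_jy_jx_j^2+\mathcal O(|w|^3)\le0 .
\]
So this point is a local minimum with $L=\frac12\|y\|^2$. Local minima of real analytic functions are Lyapunov stable under gradient flow \cite{AK}. Hence $L(t)\ge\frac12\|y\|^2$ for all $t$ on an open set of initializations, however large $K$ is.

\subsection{The earlier convergence theorem}\label{sec:source}

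In \cite[Theorem 3.4]{JSKK} one has $|\phi_k|\le B$, $|c_i|=\|y\|/(KN\sqrt m)$ and $\lambda_0=s_{\min}(\Psi(\vt(0)))$. The hypothesis and the conclusion are
\begin{equation}\label{eq:old}
\big(\lambda_0\sqrt K-2\|y\|^2B\big)K\ge2(1+\delta)\|y\|^2B^2
\qquad\text{and}\qquad L(t)\le L(0)e^{-\lambda_0t/2}.
\end{equation}
Each column of $\Psi$ has norm at most $B\|y\|/\sqrt{Km}$. Hence $\lambda_0\sqrt K\le B\|y\|/\sqrt m$, and the hypothesis forces $\|y\|<1/(2\sqrt m)$.

Now fix an initialization with $\lambda_0>0$ and $L(0)>0$, and replace $y$ by $sy$. Then $c$ becomes $sc$, $\lambda_0$ becomes $s\lambda_0$, and the loss at time $t$ becomes $s^2L(s^2t)$. The hypothesis holds for all small $s>0$. At $t=s^{-2}$ the conclusion reads $L(1)\le L(0)e^{-\lambda_0/(2s)}$, which fails for small $s$ because $L(1)>0$. The explicit rate in \eqref{eq:old} therefore cannot be retained. Its proof also uses the bound $\|\Theta(t)-\Theta(0)\|\le\sqrt{L(0)}$, where the energy identity gives $\sqrt{tL(0)}$. None of our arguments relies on that theorem.

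\section{Summary}

For the schemes considered here, $K\ge m$ generic activation terms make gradient flow reach zero loss from almost every initialization, at any width and any scale. Fewer terms do not suffice. The proof replaces closeness to the initialization by a bound on the activation coefficients that holds along every trajectory.

The results have limits. The activations must be analytic, and $c$ and $\omega$ are not trained. The exponential estimate is asymptotic, with constants that depend on the trajectory. Without clipping, we do not know whether the conclusion for (S1) holds for Lebesgue-almost all real inputs.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\paragraph{Clusters.}
Write $a=(i,j)$ for the $Nm$ indices. For $\vt\in\R^p$, let $\cP(\vt)$ be the partition of the indices according to the value of $z_a(\vt)$ in $\T$. The blocks of a partition are called \emph{clusters}. We write $C(a)$ for the cluster containing $a$, and we fix a base index $a_C$ in each cluster $C$.

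We call $\vt$ \emph{transversal} if the vectors
\begin{equation}\label{eq:diffs}
\nabla z_a(\vt)-\nabla z_{a_C}(\vt),\qquad a\in C\setminus\{a_C\},
\end{equation}
taken over all $C\in\cP(\vt)$, are linearly independent. Equivalently,
\begin{equation}\label{eq:trans}
\sum_{a\in C}\mu_a=0\ \text{ for all }C\in\cP(\vt)\quad\text{and}\quad\sum_a\mu_a\nabla z_a(\vt)=0\qquad\Longrightarrow\qquad\mu=0 .
\end{equation}
Let $U$ be the set of transversal points. Let $\Gamma$ be the closed group of all $g\in\R^p$ with $z_a(\cdot+g)=z_a$ in $\T$ for every $a$. Translation of $\vt$ by $\Gamma$ preserves $U$, $u$, $L$ and their derivatives. A trajectory is \emph{confined} if there is a compact set $Q\subset U$ with $\vt(t)\in Q+\Gamma$ for all large $t$.

\paragraph{Regular points.}
For a partition $\cP$ define
\[
P:\R^{\cP}\to\R^m,\qquad(Ps)_j=\sum_ic_is_{C(i,j)},\qquad\cR_\cP=\operatorname{range}P .
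\]
Let $\bar y_\cP$ be the orthogonal projection of $y$ onto $\cR_\cP$, and let $\mathcal Y$ be the union of those $\cR_\cP$ that differ from $\R^m$. For integers $\mathbf k=(k_C)$ with $0\le k_C\le|C|-1$, define
\[
G_{\cP,\mathbf k}(\Theta)=\Big(P\big(\sigma_\alpha(z_{a_C})\big)_C\ ;\ \big(\sigma_\alpha^{(l)}(z_{a_C})\big)_{C,\,1\le l\le k_C}\ ;\ \big(z_a-z_{a_C}\big)_{C,\,a\in C\setminus\{a_C\}}\Big).
\]
Its three blocks take values in $\cR_\cP$, $\R^{\sum k_C}$ and $\T^{Nm-|\cP|}$. We call $\Theta=(\alpha,\vt)$ \emph{regular} if, for $\cP=\cP(\vt)$, the derivative $DG_{\cP,\mathbf k}(\Theta)$ is onto for every $\mathbf k$ for which the second block vanishes at $\Theta$. This always includes $\mathbf k=0$.

For $\cP=\cP(\vt)$, the first block equals $u(\Theta)$. If the third block of $DG_{\cP,\mathbf k}(\Theta)\xi$ vanishes, then its first block equals $Du(\Theta)\xi$. Hence
\begin{equation}\label{eq:range}
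u(\Theta)\in\cR_{\cP(\vt)},\qquad\text{and}\qquad\cR_{\cP(\vt)}\subset\operatorname{range}Du(\Theta)\ \text{ if $\Theta$ is regular.}
\end{equation}
The property of $\phi$ that we need is the following.
\begin{itemize}
\item[(R)] A point $(\alpha,\vt)$ with $\vt\in U$ is regular if $\alpha\ne0$ and $u=0$, and also if $u=\bar y_{\cP(\vt)}$.
\end{itemize}

We use the parametric transversality theorem \cite[Chapter 2]{GP} in the following form. If $F(s,\theta)$ is a smooth submersion on a product of manifolds and $q$ is a point of its target, then $q$ is a regular value of $F(s,\cdot)$ for almost every $s$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first prove a claim that holds for arbitrary real analytic functions $z_a$.

\medskip\noindent\emph{Claim. If $K\ge m$ and (R) holds, then for almost every $\Theta(0)$ the trajectory satisfies (i) and (ii) whenever it is confined.}\medskip

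Suppose that $\vt(t)\in Q+\Gamma$ for $t\ge t_0$. Along the trajectory, $\|u\|\le B:=\|y\|+\sqrt{2L(0)}$. Let $A$ be the constant of Lemma~\ref{lem:length}, and apply Lemma~\ref{lem:radial} with $\varepsilon=1/(4A)$ to obtain $R_0$. If $t\ge t_0$ and $\|\alpha(t)\|\ge R_0$, then $u=Du\,\xi$ with $\|\xi\|\le\varepsilon\|\alpha\|$. Since $u$ is linear in $\alpha$,
\[
\frac{d}{dt}\|\alpha\|=-\frac{\langle r,u\rangle}{\|\alpha\|}=-\frac{\langle\nabla L,\xi\rangle}{\|\alpha\|}\le\varepsilon\|\dot\Theta\| .
\]
Put $R=\max\{1,R_0,\|\alpha(t_0)\|\}$. If $\|\alpha\|$ reached $2R$ after time $t_0$, there would be a time interval on which it goes from $R$ to $2R$ and stays in $[R,2R]$. By Lemma~\ref{lem:length}, this part of the trajectory has length at most $2AR$. Then $R\le2\varepsilon AR=R/2$, which is impossible.

So $\|\alpha(t)\|<2R$ for all $t\ge t_0$, and Lemma~\ref{lem:length} shows that the trajectory has finite length. It therefore converges to a critical point $\Theta_\infty$. The set $Q+\Gamma$ is closed, so $\vt_\infty\in U$.

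If $L(\Theta_\infty)>0$, then $\nabla^2L(\Theta_\infty)$ has a negative eigenvalue by Lemma~\ref{lem:saddle}. We now use \cite[Theorem 2]{Lee}. It states that if a $C^1$ map has an everywhere invertible derivative, then only a null set of points have iterates converging to a fixed point at which the derivative has an eigenvalue of modulus greater than one. The time-one map of \eqref{eq:flow} is such a map, and its derivative at a critical point is $\exp(-\nabla^2L)$. This proves (i) outside a null set.

Let $\cP=\cP(\vt_\infty)$. If (i) holds, then $y=u(\Theta_\infty)\in\cR_\cP$, so $y=\bar y_\cP$ and $\Theta_\infty$ is regular by (R). If also $y\notin\mathcal Y$, then $\cR_\cP=\R^m$, and $Du(\Theta_\infty)$ is onto by \eqref{eq:range}. Since $\dot L=-\|Du^\top r\|^2\le-2s_{\min}(Du)^2L$ and $\Theta(t)\to\Theta_\infty$, we obtain (ii). The claim is proved.

By Lemma~\ref{lem:trans}, for almost every value of the fixed parameters every trajectory is confined. For each such value, Lemma~\ref{lem:regular} gives (R) for almost every $\phi$, and for every $\phi$ that spans $E$. The event that (i) and (ii) hold is Borel, because the flow depends continuously on all the data. Fubini's theorem and Assumption~\ref{ass:init} complete the proof.
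\end{proof}

\begin{lemma}\label{lem:trans}
In each of the schemes (S1)--(S4), $\R^p=Q+\Gamma$ for some compact set $Q$. Moreover, $U=\R^p$ always in (S3), for almost every $\zeta$ in (S4), and for almost every $\beta$ in (S1) and (S2) provided that $\chi\notin\mathcal H$.
\end{lemma}

\begin{proof}
In (S1), $\Gamma$ contains $qT\Z^p$, where $q$ is a common denominator of the entries of the $x_j'$. In (S2) and (S4), it contains $2\pi\Lambda\Z^p$. In (S3), the map $\vt\mapsto(z_a)$ is linear and onto $\R^{Nm}$, and $\Gamma$ is the preimage of $T\Z^{Nm}$. This proves the first assertion, and also $U=\R^p$ in (S3).

In (S4), for each partition the map $(\zeta,\vt)\mapsto(z_a-z_{a_C})_{a\ne a_C}$ is a submersion. For almost every $\zeta$, zero is therefore a regular value of all the resulting maps of $\vt$. This gives $U=\R^p$.

In (S1), write $z_{ij}=\beta_i\chi_j+\ell_{ij}(v)$, where $v$ is the vector of trained weights and biases and $\ell_{ij}$ is affine. Call a partition \emph{dependent} if there is $\mu\ne0$, with zero sum on each cluster, such that $\sum_a\mu_a\ell_a$ is constant. This property involves only $N$ and the $x_j'$. For each dependent partition, fix one such $\mu$ and one $i$ for which the row $(\mu_{ij})_j$ is nonzero. Include the hyperplane $\{\chi:\sum_j\mu_{ij}\chi_j=0\}$ in $\mathcal H$.

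Suppose that $\vt\notin U$. By \eqref{eq:trans}, $\cP(\vt)$ is dependent. For its fixed vector $\mu$,
\[
\sum_i\beta_i\sum_j\mu_{ij}\chi_j+\sum_a\mu_a\ell_a=\sum_a\mu_a\big(z_a-z_{a_{C(a)}}\big)\in\Big\{T\sum_a\mu_an_a:\ n\in\Z^{Nm}\Big\}.
\]
The second term on the left is a constant, and the set on the right is countable. If $\chi\notin\mathcal H$, the first term is a nonzero linear form in $\beta$. So $\beta$ lies in a countable union of hyperplanes that depends on $\vt$ only through $\cP(\vt)$. There are finitely many partitions, hence $U=\R^p$ for almost every $\beta$.

In (S2), a weight with $\cos(\vt_l/\Lambda)=0$ equals $\pm\Lambda$, and every other weight has a nonzero derivative with respect to its $\vt_l$. Thus $\vt$ is transversal exactly when the corresponding point is transversal for the affine model in which the former weights are fixed at their values. There are $3^p$ such models. We apply the preceding argument to each of them and include the resulting hyperplanes in $\mathcal H$.
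\end{proof}

\begin{lemma}\label{lem:regular}
Let the $z_a$ be any real analytic functions, and let Assumption~\ref{ass:act} hold. If $\phi$ spans $E$, then (R) holds. Under Assumption~\ref{ass:labels}, (R) holds for almost every $\phi\in E^K$.
\end{lemma}

\begin{proof}
Fix $\cP$ and $\mathbf k$. Let $O$ be the open set of those $\vt$ at which the values $z_{a_C}$, $C\in\cP$, are distinct in $\T$ and the vectors \eqref{eq:diffs} formed with $\cP$ are independent. It contains every $\vt\in U$ with $\cP(\vt)=\cP$.

Let $\vt\in O$. Since $\sum_C(k_C+1)\le Nm$, variations of $\sigma_\alpha$ within $E$ produce all variations of the first two blocks of $G_{\cP,\mathbf k}$, and they leave the third block unchanged. Variations of $\vt$ produce all variations of the third block. If $\phi$ spans $E$, every variation of $\sigma_\alpha$ comes from a variation of $\alpha$. In that case every point with $\vt\in U$ is regular.

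In general, when $\alpha\ne0$, every variation of $\sigma_\alpha$ comes from a variation of $\phi$. So $G_{\cP,\mathbf k}$ is a submersion as a function of $(\phi,\alpha,\vt)\in E^K\times(\R^K\setminus\{0\})\times O$. For almost every $\phi$, both $(0;0;0)$ and $(\bar y_\cP;0;0)$ are then regular values, for all of the finitely many pairs $(\cP,\mathbf k)$. This gives (R) at all points with $\alpha\ne0$.

It remains to show that $\bar y_\cP\neq0$ when $\cP=\cP(\vt)$ and $\vt\in U$, since then $u=\bar y_\cP$ implies $\alpha\ne0$. Transversality gives $\sum_C(|C|-1)\le p$, so at most $2p$ indices lie in clusters with more than one element. If more than $2p/N$ labels are nonzero, some index $(i,j)$ with $y_j\ne0$ forms a cluster by itself. Then the $j$-th coordinate vector lies in $\cR_\cP$ and is not orthogonal to $y$. In the other case of Assumption~\ref{ass:labels}, the vector $(1,\dots,1)$ lies in $\cR_\cP$ and is not orthogonal to $y$.
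\end{proof}

\begin{lemma}\label{lem:radial}
Assume (R). Let $Q\subset U$ be compact and let $B,\varepsilon>0$. There is $R_0>0$ with the following property. If $\vt\in Q+\Gamma$, $\|\alpha\|\ge R_0$ and $\|u(\Theta)\|\le B$, then
\[
u(\Theta)=Du(\Theta)\xi\qquad\text{for some $\xi$ with }\|\xi\|\le\varepsilon\|\alpha\| .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: a local statement.} Let $\Theta_*=(\alpha_*,\vt_*)$ be a regular point with $u(\Theta_*)=0$. We show that for $\Theta$ near $\Theta_*$,
\begin{equation}\label{eq:local}
u(\Theta)=Du(\Theta)\xi_\Theta,\qquad\text{where }\xi_\Theta\to0\text{ as }\Theta\to\Theta_* .
\end{equation}
The map $Du(\Theta_*)$ need not be onto. We therefore construct a continuous family of linear maps $M_\Theta$ that are onto and satisfy $\ker M_\Theta\subset\ker Du(\Theta)$.

Let $\cP=\cP(\vt_*)$. After adding multiples of $T$ to the $z_a$, we may assume that $z_a(\vt_*)$ is the same real number $t_C$ for all $a\in C$. Let $k_C$ be the largest $k\le|C|-1$ such that $\sigma_{\alpha_*}^{(l)}(t_C)=0$ for $1\le l\le k$. Define
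\[
\Delta_C(z,\Theta)=
\begin{cases}
\prod_{a\in C}\big(z-z_a(\vt)\big)&\text{if }k_C=|C|-1,\\[2pt]
\big(z-z_{a_C}(\vt)\big)\,\sigma_\alpha'(z)&\text{if }k_C<|C|-1 .
\end{cases}
\]
In both cases $\Delta_C(\cdot,\Theta_*)$ has a zero of order exactly $k_C+1$ at $t_C$. By the Weierstrass division theorem \cite[Section 6.1]{KP}, every real analytic function of $(z,\Theta)$ can be written near $(t_C,\Theta_*)$ as $\rho+q\Delta_C$. Here $\rho$ and $q$ are real analytic, and $\rho$ is a polynomial in $z$ of degree at most $k_C$.

For $\xi=(\tau,\nu)\in\R^K\times\R^p$ put $\delta_a=\langle\nabla z_a(\vt),\nu\rangle$. We divide $\phi_1,\dots,\phi_K$ and $\sigma_\alpha'$ by $\Delta_C$ and take linear combinations. This gives
\[
\sigma_\tau(z)+\delta_{a_C}\sigma_\alpha'(z)=\rho_C(z)+q_C(z)\Delta_C(z,\Theta),
\]
where $\rho_C$ and $q_C$ are linear in $\xi$ and analytic in $(z,\Theta)$. For $a\in C$, put $h_a=0$ if $k_C=|C|-1$, and $h_a=q_C(z_a)(z_a-z_{a_C})$ otherwise. In both cases $q_C(z_a)\Delta_C(z_a,\Theta)=h_a\sigma_\alpha'(z_a)$, and $h_{a_C}=0$. Therefore
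\begin{equation}\label{eq:div}
\sigma_\tau(z_a)+\sigma_\alpha'(z_a)\delta_a=\rho_C(z_a)+\sigma_\alpha'(z_a)\big(h_a+\delta_a-\delta_{a_C}\big).
\end{equation}
The left side is the derivative of $\sigma_\alpha(z_a)$ in the direction $\xi$. Define
\[
M_\Theta\xi=\Big(P\big(\rho_C(z_{a_C})\big)_C\ ;\ \big(\rho_C^{(l)}(z_{a_C})\big)_{C,\,1\le l\le k_C}\ ;\ \big(h_a+\delta_a-\delta_{a_C}\big)_{C,\,a\in C\setminus\{a_C\}}\Big).
\]
This is a linear map into $\cR_\cP\times\R^{\sum k_C}\times\R^{Nm-|\cP|}$, and it depends continuously on $\Theta$. If $M_\Theta\xi=0$, then each $\rho_C$ is constant, and \eqref{eq:div} gives $Du(\Theta)\xi=P(\rho_C)_C=0$. So $\ker M_\Theta\subset\ker Du(\Theta)$.

At $\Theta=\Theta_*$ all $h_a$ vanish, and $\rho_C$ is the Taylor polynomial of degree $k_C$ of $\sigma_\tau+\delta_{a_C}\sigma_{\alpha_*}'$ at $t_C$. Hence $M_{\Theta_*}=DG_{\cP,\mathbf k}(\Theta_*)$, which is onto because $\Theta_*$ is regular. Also $M_{\Theta_*}(\alpha_*,0)=0$, by $u(\Theta_*)=0$ and the choice of $\mathbf k$. For $\Theta$ near $\Theta_*$, the map $M_\Theta$ has a right inverse $M_\Theta^+$ of bounded norm. Put
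\[
\xi_\Theta=M_\Theta^+M_\Theta(\alpha,0).
\]
Then $\xi_\Theta\to0$ and $\xi_\Theta-(\alpha,0)\in\ker M_\Theta$. It follows that $Du(\Theta)\xi_\Theta=Du(\Theta)(\alpha,0)=u(\Theta)$, which is \eqref{eq:local}.

\emph{Step 2: rescaling.} By invariance we may assume that $\vt\in Q$. By (R), every zero of $u$ in the compact set $S=\{\|\alpha\|=1\}\times Q$ is regular. By Step 1, these zeros have an open neighborhood on which $u=Du\,\xi$ can be solved with $\|\xi\|\le\varepsilon$. By compactness, there is $\eta>0$ such that this neighborhood contains every point of $S$ with $\|u\|\le\eta$.

Let $R_0=\max\{1,B/\eta\}$, and suppose that $R=\|\alpha\|\ge R_0$ and $\|u(\Theta)\|\le B$. The point $\hat\Theta=(\alpha/R,\vt)\in S$ satisfies $\|u(\hat\Theta)\|\le\eta$. So $u(\hat\Theta)=Du(\hat\Theta)(\tau,\nu)$ with $\|(\tau,\nu)\|\le\varepsilon$. Multiplying by $R$ and using linearity in $\alpha$, we get $u(\Theta)=Du(\Theta)(R\tau,\nu)$. Finally, $\|(R\tau,\nu)\|\le\varepsilon R$.
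\end{proof}

\begin{lemma}\label{lem:length}
For every compact set $Q\subset\R^p$ there is $A>0$ with the following property. For $R\ge1$, any segment of a trajectory on which $\|\alpha\|\le R$ and $\vt\in Q+\Gamma$ has length at most $AR$.
\end{lemma}

\begin{proof}
We follow \cite{DK}. Choose $s$ with $Q\subset[-s,s]^p$, and let $S_R=\{\|\alpha\|\le R\}\times[-s,s]^p$. For $\ell$ in the interval $L(S_R)$, put
\[
\psi_R(\ell)=\min\{\|\nabla L(\Theta)\|:\ \Theta\in S_R,\ L(\Theta)=\ell\}.
\]
The functions $L$ and $\nabla L$ are polynomials in $\alpha$ whose coefficients are analytic in $\vt$. Their restrictions to $\R^K\times[-s,s]^p$ are therefore definable in the o-minimal structure $\R_{\rm an}$.

We use two standard facts about this structure \cite{DM}. By definable choice, there is a definable map $(R,\ell)\mapsto\gamma_R(\ell)\in S_R$ that attains the minimum. By the monotonicity theorem for definable families, there is $n$, independent of $R$, such that $L(S_R)$ is the union of a finite set and at most $n$ open intervals on which every coordinate of $\gamma_R$ is $C^1$ and monotone.

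Differentiating $L(\gamma_R(\ell))=\ell$ on these intervals gives $1\le\psi_R(\ell)\|\gamma_R'(\ell)\|$. Hence
\[
\int_{L(S_R)}\frac{d\ell}{\psi_R(\ell)}\le\int_{L(S_R)}\|\gamma_R'(\ell)\|\,d\ell\le n(2KR+2ps)\le AR,\qquad A=2n(K+ps).
\]
On a nonconstant trajectory, $\dot L=-\|\nabla L\|^2<0$. On the given segment, $\|\nabla L\|\ge\psi_R(L)$ by $\Gamma$-invariance. Its length is $\int(-\dot L)/\|\nabla L\|\,dt$, which is at most the integral above.
\end{proof}

\begin{lemma}\label{lem:saddle}
Assume $K\ge m$ and (R). If $\Theta=(\alpha,\vt)$ is a critical point with $\vt\in U$ and $L(\Theta)>0$, then $H=\nabla^2L(\Theta)$ has a negative eigenvalue.
\end{lemma}

\begin{proof}
Suppose that $H$ is positive semidefinite. Then $\xi^\top H\xi=0$ implies $H\xi=0$. Put $\cP=\cP(\vt)$ and $\mu_{ij}=c_ir_j$, so that $\mu\ne0$. The gradient is given by
\begin{equation}\label{eq:grad}
\partial_{\alpha_k}L=\sum_a\mu_a\phi_k(z_a),\qquad\nabla_\vt L=\sum_a\mu_a\sigma_\alpha'(z_a)\nabla z_a .
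\end{equation}

\emph{Step 1: $\mu$ has zero sum on each cluster.} We have $\Psi r=\nabla_\alpha L=0$ with $r\ne0$, so $\operatorname{rank}\Psi<m\le K$. Choose $\tau\ne0$ with $\Psi^\top\tau=0$. The residual is constant along the line $(\alpha+s\tau,\vt)$. Hence
\[
H(\tau,0)=\big(0,\ \partial_\vt u(\tau,\vt)^\top r\big).
\]
This vector is orthogonal to $(\tau,0)$, so it vanishes. Together with $\Psi r=0$, this says that $r$ is orthogonal to the range of $Du(\tau,\vt)$. Since $\tau\neq0$ and $u(\tau,\vt)=0$, the point $(\tau,\vt)$ is regular by (R). Now \eqref{eq:range} gives $r\perp\cR_\cP$, that is, $\sum_{a\in C}\mu_a=0$ for every $C$. Since $u(\Theta)\in\cR_\cP$, we also get $u(\Theta)=\bar y_\cP$. So $\Theta$ itself is regular.

\emph{Step 2: a contradiction.} The numbers $\mu_a\sigma_\alpha'(z_a)$ also have zero sum on each cluster. By \eqref{eq:grad} and \eqref{eq:trans}, they all vanish. Choose a cluster $C_0$ on which $\mu$ is not identically zero. Then $|C_0|\ge2$ and $\sigma_\alpha'(z_{a_{C_0}})=0$. Let $k_{C_0}=1$, and let $k_C=0$ for the other clusters. By regularity, there is $\xi=(\tau',\nu)$ with
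\[
DG_{\cP,\mathbf k}(\Theta)\xi=(0;1;0).
\]
Thus $Du(\Theta)\xi=0$, and $\delta_a=\langle\nabla z_a,\nu\rangle$ is constant on each cluster. The numbers
\[
e_a=\sigma_{\tau'}'(z_a)+\sigma_\alpha''(z_a)\delta_a
\]
are also constant on each cluster, and they equal $1$ on $C_0$.

We differentiate \eqref{eq:grad} in the direction $\xi$. The derivative of $\mu$ is zero because $Du\,\xi=0$. The terms containing $\nabla^2z_a$ have the factor $\mu_a\sigma_\alpha'(z_a)=0$. What remains is
\[
(H\xi)_{\alpha_k}=\sum_a\mu_a\phi_k'(z_a)\delta_a=0,\qquad(H\xi)_\vt=\sum_a\mu_ae_a\nabla z_a .
\]
Consequently $\xi^\top H\xi=\sum_a\mu_ae_a\delta_a=0$. But the vector $(\mu_ae_a)$ is nonzero and has zero sum on each cluster, so $H\xi\ne0$ by \eqref{eq:trans}. This is a contradiction.
\end{proof}

\section{Proof of Corollary~\ref{cor:real}}\label{app:real}

\begin{proof}
Write $X=(x_1,\dots,x_m)$. Call $(X,\beta,\phi,\Theta(0))$ \emph{successful} if the trajectory converges to a zero of $L$ at which $Du$ has rank $m$. Success implies (i) and (ii).

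We show that success is an open condition. For a successful tuple, choose $s,\rho>0$ such that $s_{\min}(Du)>s$ on the closed ball of radius $2\rho$ around $\Theta_\infty$. Then choose $t_0$ with $\|\Theta(t_0)-\Theta_\infty\|<\rho$ and $\|r(t_0)\|<s\rho$. These three inequalities remain true for nearby tuples, with the same ball and the same $t_0$. While the perturbed trajectory is in the ball and $r\ne0$,
\[
\frac{d}{dt}\|r\|=-\frac{\|\nabla L\|^2}{\|r\|}\le-s\|\dot\Theta\|,\qquad\dot L\le-2s^2L .
\]
So it travels a distance less than $\rho$ after time $t_0$, stays in the ball, and is successful.

By Fatou's lemma, the probability $\pi(X)$ of success is lower semicontinuous in $X$. By Theorem~\ref{thm:main}, $\pi=1$ on the dense set where the $x'_j$ are rational and $\chi\notin\mathcal H$. Hence $\{\pi=1\}=\bigcap_{n\ge1}\{\pi>1-1/n\}$ is a dense $G_\delta$ set.
\end{proof}

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

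\begin{proof}
By Lemma~\ref{lem:trans}, we may fix $\beta$ with $U=\R^p$. Each set $\{z_a=z_{a'}\text{ in }\T\}$ with $a\neq a'$ is then empty or a hypersurface. So we can choose $\vt$ at which all $z_a$ are distinct in $\T$ and, in (S2), no $\cos(\vt_l/\Lambda)$ vanishes. Since the vectors $(x_j',1)$ span $\R^d$, the gradients $\nabla z_a(\vt)$ span $\R^p$.

Since $m\ge2$, there is a unit vector $e$, with nonzero entries, that is neither parallel nor orthogonal to $y$. Put $r=-\langle y,e\rangle e$. All entries of $r$ are nonzero, and $f_1=y+r$ is a nonzero vector in $e^\perp$. Since $K\le m-1$, we can extend it to linearly independent vectors $f_1,\dots,f_K\in e^\perp$. As $E$ has order $3Nm$, there are $\phi_k\in E$ with
\[
\phi_k(z_{ij})=\frac{(f_k)_j}{Nc_i},\qquad\phi_k'(z_{ij})=0,\qquad\phi_k''(z_{ij})=c_ir_j .
\]
The rows of $\Psi$ are then $f_1,\dots,f_K$. At $\Theta_*=((1,0,\dots,0),\vt)$ the residual is $r$, the gradient vanishes, and
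\[
\nabla^2L(\Theta_*)=\begin{pmatrix}\Psi\Psi^\top&0\\0&\sum_{i,j}(c_ir_j)^2\,\nabla z_{ij}\nabla z_{ij}^\top\end{pmatrix}
\]
is positive definite.

So there is a closed ball around $\Theta_*$ on which $L>0$, and on whose boundary $L>L(\Theta_*)$. For all $(\phi,\Theta(0))$ in an open neighborhood of the pair just constructed, $L$ is still positive on the ball and exceeds $L(\Theta(0))$ on its boundary. These trajectories never leave the ball, so $\inf_tL(t)>0$. This holds for almost every $\beta$ and the density is positive, so Fubini's theorem gives the result.
\end{proof}

\section{Proof of Theorem~\ref{thm:free}}\label{app:free}

\begin{proof}
Let $O=\{\vt:\operatorname{rank}W=N\}$. For $\vt\in O$, the affine map $X\mapsto(z_a)$ is onto $\R^{Nm}$. So for each partition, the map $(X,\vt)\mapsto(z_a-z_{a_C})_{a\ne a_C}$ is a submersion on $\R^{md}\times O$. By parametric transversality, $O\subset U$ for almost every $X$.

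Fix such an $X$. By Lemma~\ref{lem:regular}, (R) holds for almost every $\phi$. If $\vt(t)$ is bounded and $\liminf_{t\to\infty}s_{\min}(W(t))>0$, then $\vt(t)$ eventually stays in a compact subset of $O$, so the trajectory is confined. The claim in Appendix~\ref{app:main} and Fubini's theorem finish the proof.
\end{proof}

\end{document}
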